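# The Longest Cycle Determines the Optimal Rate of Power-Limited, Weight-Independent Linear Methods Over Noisy Row-Stochastic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Row-stochastic optimization methods must estimate the left eigenvector of the weight matrix. When every exchanged variable is noisy, the recent R-Xi-row algorithm guarantees a near-$O(k^{-1/3})$ rate, using messages that grow without bound. This paper determines how far that rate can be improved by linear recursions whose gains are common to all agents and independent of the weights, under a power limit that holds uniformly over the weights. Let $c\ge3$ be the length of the longest directed cycle of a strongly connected graph, and let the noise be additive, independent, zero-mean and of fixed finite variance. Such a recursion can compute the eigenvector-weighted average with mean-square error $O(\epsilon_k)$, $\epsilon_k\to0$, for every choice of weights if and only if $k\epsilon_k/(\log k)^{2-4/c}\to\infty$. The same threshold is exact for linear optimization methods that are given the exact gradient scaling. This holds for scalar, smooth, strongly convex objectives with a sufficiently large condition number, on weights whose eigenvector entries exceed a graph-dependent constant. A new algorithm attains every rate above the threshold for all weights without being given the scaling. The lower bounds do not cover nonlinear messages or agent-dependent gains.

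## I. Introduction

Consider $n$ agents that cooperate over a directed graph to solve

$$x^*=\arg\min_x F(x),\qquad F(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where agent $i$ knows only $f_i$. Row-stochastic weights are convenient here because they require no knowledge of out-degrees. However, they average with respect to the left eigenvector $\mathbf r$ of the weight matrix. Xi-row methods therefore estimate $\mathbf r$ online and scale the $i$th gradient by $1/(nr_i)$ [2], [3]. For exact communication, Liang et al. [4] give lower bounds and near-optimal algorithms in the nonconvex stochastic setting.

For noisy communication, Pu [5] introduced cumulative gradient tracking. Wang and Başar [6] obtained almost sure convergence with a noise-free eigenvector channel. Zhao, Song and Liu [7] proved an $O(k^{-1+\epsilon})$ mean-square rate using both row- and column-stochastic weights. Zhao and Liu [8] reached $O(1/k)$ on undirected graphs, with gains chosen from the spectral gap. Deng, Chen and Larsson [9] study row-stochastic averaging with power control when the eigenvector is known in advance.

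The closest work is that of Wang, Wang and Cao [1]. Their R-Xi-row algorithm uses only row-stochastic weights and tolerates noise in the eigenvector channel, provided that this noise is bounded. Its proved expected rate is near $O(k^{-1/3})$. Its eigenvector estimator is a linear recursion whose gains need no knowledge of the weights, and it overcomes the noise by letting the transmitted state grow to infinity.

This raises the question of what such recursions can achieve with bounded transmit power. We show that the natural guess $1/k$ is false, and that the answer depends on the graph only through the length $c\ge3$ of its longest directed cycle. The critical condition on a rate $\epsilon_k\to0$ is

$$\lim_{k\to\infty}\frac{k\,\epsilon_k}{(\log k)^{2-4/c}}=\infty.\tag{2}$$

1) We prove an energy lower bound for all linear protocols with common, weight-independent gains and arbitrary memory (Theorem 1). Under a power limit that is uniform over the weights, it makes (2) necessary. For identically distributed noise with a finite fourth moment, it also covers the normalized scaling gain of [1].

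2) We construct a protocol in the same class that attains every rate satisfying (2) (Theorem 2). It replaces ordinary mixing by a polynomial version of diffusion with the fractional Laplacian $(I-W)^{c/(c-2)}$.

3) For scalar, smooth, strongly convex objectives, we give a row-stochastic algorithm that attains every rate satisfying (2) (Theorem 3). It has bounded power and needs only finite noise variance in every channel. No power-limited linear method with common, weight-independent gains does better, even with exact scaling, once the condition number exceeds a graph-dependent constant.

The rate in 3) improves on those of [1] and [7]. We know of no earlier lower bound that separates this problem from $1/k$.

Two classical tools are used. The first is the eigenvalue sector of Dmitriev and Dynkin [10], in the longest-cycle form of Kellogg and Stephens [11]. The second is the two-constants argument of potential theory [12].

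Section II formulates the problem, Section III presents the algorithms, and Section IV contains the analysis. Section V gives examples and Section VI concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_\infty$ is the maximum norm or its induced matrix norm. The $i$th unit vector is $\mathbf u_i$. For a random vector, $\|\mathbf x\|_*=\max_i(\mathbb E x_i^2)^{1/2}$. Thus $\|B\mathbf x\|_*\le\|B\|_\infty\|\mathbf x\|_*$ for a deterministic matrix $B$. Constants $C$ depend only on the graph and the noise law. Constants $C_W$ and $a_W>0$ may also depend on the weights and the objectives.

## II. Problem Statement

### A. Problem Formulation

Let $\mathcal N_i^{in}$ consist of agent $i$ and its in-neighbors in the graph $\mathcal G$. In round $k\ge1$, each agent sends one scalar $m_{i,k}$ and receives the noisy mixing state

$$\hat m_{i,k}=\sum_jW_{ij}m_{j,k}+e_{i,k}.$$

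A method that exchanges several scalars per iteration uses that many rounds per iteration.

**Assumption 1 (Network).** $\mathcal G$ is strongly connected, and its longest simple directed cycle has length $c\ge3$. The matrix $W$ lies in the set $\mathcal W$ of row-stochastic matrices with $W_{ij}>0$ exactly when $j\in\mathcal N_i^{in}$.

Each $W\in\mathcal W$ is primitive. It has a positive left eigenvector $\mathbf r$ with $\mathbf r^\top W=\mathbf r^\top$ and $\mathbf r^\top\mathbf 1=1$.

**Assumption 2 (Objectives).** Each $f_i:\mathbb R\to\mathbb R$ is $\mu$-strongly convex and $L$-smooth.

**Assumption 3 (Noise).** The $e_{i,k}$ are independent and have mean zero and variance $\sigma^2\in(0,\infty)$.

The upper bounds need only variance at most $\sigma^2$.

A *linear protocol* with input $\mathbf v\in\mathbb R^n$ has messages and outputs

$$\mathbf m_k=b_k\mathbf v+\sum_{t<k}a_{kt}\hat{\mathbf m}_t,\qquad \mathbf o_k=d_k\mathbf v+\sum_{t\le k}\ell_{kt}\hat{\mathbf m}_t.\tag{3}$$

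The real scalar gains may depend on $\mathcal G$ and $\sigma$, but not on $W$. The risk of the protocol is

$$R_k(W)=\max_{\|\mathbf v\|_\infty\le1}\|\mathbf o_k-\mathbf 1\mathbf r^\top\mathbf v\|_*^2 .$$

It is *power-limited* if $\|\mathbf m_k\|_*$ is bounded uniformly over $k$, $W\in\mathcal W$ and $\|\mathbf v\|_\infty\le1$.

Running the protocol on $\mathbf u_1,\dots,\mathbf u_n$, with separate rounds for each input, gives agent $i$ an estimate $\mathbf y_{i,k}\in\mathbb R^n$ of $\mathbf r$. The normalized scaling gain of [1], without its safeguard, is

$$\kappa_{i,k}=\frac{\mathbf 1^\top\mathbf y_{i,k}}{n[\mathbf y_{i,k}]_i}.\tag{4}$$

In a *linear method with exact scaling*, agent $i$ is given the oracle $x\mapsto\nabla f_i(x)/(nr_i)$. Each of its queries, messages and outputs is a linear combination of its earlier oracle answers and noisy mixing states. The gains are common to all agents and depend only on time, $\mathcal G$, $\sigma$, $\mu$ and $L$. The optimization loop of R-Xi-row, with exact scaling and zero initial states, is such a method.

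An optimization method is *power-limited* on a family of weights if, for every $G_0$, its messages have $\|\mathbf m_k\|_*$ bounded uniformly over $k$, that family, and all objectives satisfying Assumption 2 with $\max_i|\nabla f_i(0)|\le G_0$.

### B. Growing States and Repeated Averaging Do Not Reach the Limit

The estimator of [1] is

$$\mathbf y_{i,k+1}=(1-\lambda_k)\mathbf y_{i,k}+\lambda_k\hat{\mathbf y}_{i,k}+\gamma_k\mathbf u_i,\qquad \mathbf y_{i,0}=\mathbf u_i.$$

Each coordinate follows a protocol of the form (3), whatever the gains. The entries of $\mathbb E\mathbf y_{i,k}$ sum to $1+\sum_{t<k}\gamma_t$, which [1] requires to diverge. The estimator is therefore not power-limited.

A power-limited alternative applies $V=(I+W)/2$ a total of $M$ times and averages each product over $k/M$ rounds. Its bias decays geometrically in $M$, so a polynomially small bias needs $M$ of order at least $\log k$. The noise leaves variance $\sigma^2\|\mathbf r\|^2M^2/(4k)$ in $\mathbf r^\top\mathbf o_k$. This scheme therefore cannot beat $(\log k)^2/k$.

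## III. The Proposed Algorithms

Set

$$\theta=\frac\pi2-\frac\pi c,\qquad \nu=\frac{\pi}{2\theta}=\frac c{c-2},\qquad\text{so that}\quad\frac2\nu=2-\frac4c .$$

For a large integer $M$, let $\varrho=1+1/M$, $D=M^2$ and $N=\lceil M^\nu\rceil$. Let $\Phi_D$ be the Taylor polynomial of degree $D$ at $0$ of

$$\Phi(\zeta)=\exp\!\big(-(3+\zeta)(1-\zeta)^\nu\big),$$

where the principal branch is used. Define the real polynomials

$$\phi(\zeta)=\frac{\Phi_D(\zeta/\varrho^2)}{\Phi_D(1/\varrho^2)},\qquad \chi=\frac{1-\phi}{1-\zeta},\qquad h=\chi\sum_{j<N}\phi^j=\frac{1-\phi^N}{1-\zeta}.$$

A *product* of $\mathbf p$ with scale $a$ sends $\mathbf p/a$ for $\tau$ rounds, averages the received values and multiplies by $a$. It returns $W\mathbf p+\boldsymbol\xi$, where $\boldsymbol\xi$ is fresh zero-mean noise with $\|\boldsymbol\xi\|_*\le a\sigma/\sqrt\tau$. The scale is $1$ unless stated otherwise.

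**Algorithm 1: $\mathrm{Avg}(\mathbf v,T)$, with integer parameters $M\le M'$.** Each phase has $\lfloor T/4\rfloor$ rounds, shared equally among its products and rounded down.

1. Compute $\mathbf p_0=V^M\mathbf v$ by $M$ products.
2. For $j=0,\dots,N-1$, compute $W\mathbf p_j,\dots,W^D\mathbf p_j$ by $D$ successive products. From these, form $\mathbf p_{j+1}=\phi(W)\mathbf p_j$ and $\chi(W)\mathbf p_j$ locally. Set $\mathbf z=\sum_{j<N}\chi(W)\mathbf p_j$.
3. Compute $\mathbf p'=\mathbf p_0-\mathbf z+W\mathbf z$ by one product with scale $M$.
4. Compute $V^{M'}\mathbf p'$ by $M'$ products and return it.

**Remark 1 (Role of Phase 3).** Without noise, $\mathbf p'=\mathbf p_N$. With noise, recomputing this vector multiplies all Phase 2 errors by $I-W$, after which Phase 4 damps them. The algorithm thus obtains the bias of $M^\nu$ contraction steps at the noise cost of $M'$ steps. Since $\nu>1$, this beats repeated averaging.

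Both remaining procedures run in epochs of length $T=2,4,8,\dots$. Each epoch starts afresh, and agents report the result of the last completed epoch. At round $k$, that epoch satisfies $T\le k<4T$. For a target rate satisfying (2), put

$$\omega=\min\Big\{\log T,\ \inf_{k\ge T}\Big(\frac{k\epsilon_k}{(\log k)^{2/\nu}}\Big)^{1/11}\Big\},\qquad M=\lceil\omega(\log T)^{1/\nu}\rceil,\qquad M'=\lceil\omega^2\rceil M.\tag{5}$$

Then $\omega\to\infty$, and $M'$ is at most polylogarithmic in $T$. The analysis requires $T$ to exceed a threshold that does not depend on $W$. In the finitely many earlier epochs, agents send and report zero.

**Algorithm 2: one optimization epoch.** Let

$$\alpha=\frac n{\omega L},\qquad\eta=\frac\mu{2\omega L},\qquad J=\Big\lceil\frac{\log T}{2\eta}\Big\rceil,\qquad T_j=\Big\lfloor\frac{\eta T}4\Big(1-\frac\eta2\Big)^{J-j}\Big\rfloor .$$

1. For each $i$, run $\mathrm{Avg}(\mathbf u_i,\lfloor T/(2n)\rfloor)$. Agent $i$ projects its own output onto $[1/\omega,1]$ to obtain $\bar r_i$, and sets $\kappa_i=1/(n\bar r_i)$.
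2. Let $[G(\mathbf x)]_i=x_i-\alpha\kappa_i\nabla f_i(x_i)$ and $\mathbf x^0=\mathbf 0$. For $j=1,\dots,J$, set $\mathbf x^j=\omega\,\mathrm{Avg}(G(\mathbf x^{j-1})/\omega,\,T_j)$. Return $\mathbf x^J$.

Since $\sum_jT_j\le T/2$, the epoch uses at most $T$ rounds. Alternating a gradient step with a long consensus phase is a known device [4], [13]. The new component is Algorithm 1.

## IV. Convergence Analysis

### A. Proof Sketch and Notations

Let

$$S=\{w:|\arg w|\le\theta\}\cup\{0\},\qquad K=\{\zeta:|\zeta|\le1,\ 1-\zeta\in S\}.$$

A linear protocol applies a polynomial $q(W)$ to its input. Accuracy requires $q(1)\approx1$ and $q\approx0$ at the other eigenvalues. The power limit and the noise together bound how fast $q$ can leave its value at $1$. Because the weights are unknown, this bound holds on a whole sector of half-angle $\theta$, and the angle determines how small $q$ can become. Algorithm 1 is designed to attain that decay.

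### B. Supporting Lemmas

The eigenvalue inclusion in the first lemma is that of [10], [11]. We also need a resolvent bound that is uniform over all weights.

**Lemma 1.** Let $W\in\mathcal W$ and $\varphi=\pm\pi/c$. If $\delta=\operatorname{Re}(e^{\mathrm i\varphi}(\zeta-1))>0$, then $\zeta I-W$ is invertible and

$$\|(\zeta I-W)^{-1}\|_\infty\le(\cos\varphi)^{-n}/\delta.$$

In particular, the spectrum of $W$ lies in $K$.

**Lemma 2.** For every $W\in\mathcal W$, integer $M\ge1$ and polynomial $p$, with $\varrho=1+1/M$,

$$\|p(W)\|_\infty\le CM\max_{\varrho K}|p|,\qquad \|p(W)V^M\|_\infty\le C\max_{\varrho K}|p|,\qquad \|(I-W)V^M\|_\infty\le \frac CM .$$

*Proof of Lemmas 1 and 2.* See Appendix A. ∎

**Lemma 3.** There are $r_0,\rho_0>0$, depending only on $\mathcal G$, such that $\mathcal W_*=\{W\in\mathcal W:\min_ir_i\ge r_0\}$ has the following properties.

a) Some $W_0\in\mathcal W_*$ has real spectrum.

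b) If $0<|w|\le\rho_0$ and $|\arg w|<\theta$, then $1-w$ is an eigenvalue of some $W\in\mathcal W_*$.

*Proof.* See Appendix B. ∎

Define the energy of a linear protocol by

$$\mathcal E_k=\sup_{W\in\mathcal W_*}\ \max_{\|\mathbf v\|_\infty\le1}\ \max_i\ \sum_{t\le k}\mathbb Em_{i,t}^2 .$$

A power limit, even one imposed only on $\mathcal W_*$, gives $\mathcal E_k=O(k)$.

For fixed $k$, let $A=[a_{ts}]_{t,s\le k}$ be the strictly lower triangular gain matrix. Let $\mathbf b=(b_t)_{t\le k}$ and $\boldsymbol\ell=(\ell_{kt})_{t\le k}$. Define the polynomials

$$\mathbf s(\zeta)=(I-\zeta A)^{-1}\mathbf b,\qquad \mathbf g_k(\zeta)^\top=\boldsymbol\ell^\top(I-\zeta A)^{-1},\qquad q_k(\zeta)=d_k+\zeta\boldsymbol\ell^\top\mathbf s(\zeta).$$

**Lemma 4.** We have $\mathbb E\mathbf o_k=q_k(W)\mathbf v$, and the variance of $o_{i,k}$ does not depend on $\mathbf v$. Moreover,

$$\max_i\operatorname{Var}(o_{i,k})\ge\sigma^2\|\mathbf g_k(1)\|^2/n\qquad\text{for all }W\in\mathcal W,\tag{6}$$

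$$|q_k(1-w)-q_k(1)|\le\sqrt{2\mathcal E_k}\,\|\mathbf g_k(1)\|\,|w|\qquad\text{for all }w\in S,\ |w|\le\rho_0.\tag{7}$$

*Proof.* The stacked mixing states satisfy $\hat{\mathbf m}=\mathbf b\otimes W\mathbf v+(A\otimes W)\hat{\mathbf m}+\mathbf e$, and $A\otimes W$ is nilpotent. Solving gives

$$\mathbb E\mathbf m_t=s_t(W)\mathbf v,\qquad \mathbf o_k=q_k(W)\mathbf v+\sum_{t\le k}g_{k,t}(W)\mathbf e_t .$$

Hence $\operatorname{Var}(\mathbf r^\top\mathbf o_k)=\sigma^2\|\mathbf r\|^2\|\mathbf g_k(1)\|^2$. This variance is at most $\max_i\operatorname{Var}(o_{i,k})$, and $\|\mathbf r\|^2\ge1/n$. This proves (6).

Since $(I-\zeta A)-\zeta(I-A)=(1-\zeta)I$, we have

$$q_k(1)-q_k(\zeta)=(1-\zeta)\,\mathbf g_k(1)^\top\mathbf s(\zeta).$$

Suppose that $W\mathbf p=\zeta\mathbf p$, with $W\in\mathcal W_*$ and $\|\mathbf p\|_\infty=|p_i|=1$. On the inputs $\operatorname{Re}\mathbf p$ and $\operatorname{Im}\mathbf p$, the mean messages of agent $i$ are the real and imaginary parts of $s_t(\zeta)p_i$. Thus $\|\mathbf s(\zeta)\|^2\le2\mathcal E_k$. The Cauchy–Schwarz inequality, Lemma 3b) and continuity give (7). ∎

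**Lemma 5.** Let $Q$ be a polynomial with $|Q(z)-1|\le H|z|$ for $z\in S$, $|z|\le1$. Suppose that $|Q|\le\epsilon$, where $0<\epsilon\le1/2$, on a closed set $\mathcal I\subseteq[1/4,1/2]$ of measure at least $1/8$. Then $\log(1/\epsilon)\le CH^\nu$.

*Proof.* See Appendix C. ∎

### C. Lower Bound

**Theorem 1 (Energy lower bound).** Let Assumptions 1 and 3 hold, and let $0<\epsilon_k\to0$. Suppose that a linear protocol satisfies one of the following conditions, with constants that may depend on $W$.

a) $R_k(W)=O(\epsilon_k)$ for every $W\in\mathcal W_*$.

b) The noise is identically distributed with a finite fourth moment, and the gain (4) satisfies $\max_i\mathbb E\min\{1,(nr_i\kappa_{i,k}-1)^2\}=O(\epsilon_k)$ for every $W\in\mathcal W_*$. A zero denominator counts as error $1$.

Then

$$\lim_{k\to\infty}\frac{\epsilon_k\,\mathcal E_k}{(\log(1/\epsilon_k))^{2-4/c}}=\infty.\tag{8}$$

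In particular, (2) holds if $\mathcal E_k=O(k)$.

*Proof.* **Step 1: Reduction to diagonal entries.** Let $Z_i=[\mathbf y_{i,k}]_i$. We claim that $q_k(1)\ne0$ for large $k$ and

$$\max_i\mathbb E\big(Z_i/q_k(1)-r_i\big)^2=O(\epsilon_k)\qquad\text{for every }W\in\mathcal W_*.\tag{9}$$

In case a), the input $\mathbf 1$ gives $|q_k(1)-1|\le\sqrt{R_k}$, and the input $\mathbf u_i$ gives $\mathbb E(Z_i-r_i)^2\le R_k$. These imply (9).

In case b), put $X_i=Z_i-r_i\mathbf 1^\top\mathbf y_{i,k}$, so that $nr_i\kappa_{i,k}-1=-X_i/Z_i$. The entries of $\mathbf y_{i,k}$ are independent and have equal variances. Hence $\mathbb EX_i=\mathbb EZ_i-r_iq_k(1)$ and $\operatorname{Var}X_i\ge\frac12\operatorname{Var}Z_i$, which gives

$$\mathbb E(Z_i-r_iq_k(1))^2\le2\,\mathbb EX_i^2.\tag{10}$$

Since $X_i$ is affine in the noise, $\mathbb EX_i^4\le C(\mathbb EX_i^2)^2$. By the Paley–Zygmund inequality, $X_i^2\ge\frac12\mathbb EX_i^2$ with probability at least a constant $p_0>0$. By Markov's inequality, $Z_i^2\le2\mathbb EZ_i^2/p_0$ with probability at least $1-p_0/2$. Both events hold with probability at least $p_0/2$. For large $k$, condition b) and (10) therefore give

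$$\mathbb EX_i^2\le C_W\epsilon_k\,\mathbb EZ_i^2\le C_W\epsilon_k\big(4\mathbb EX_i^2+2q_k(1)^2\big).$$

Thus $\mathbb EX_i^2=O(\epsilon_k)\,q_k(1)^2$. If $q_k(1)=0$, then (10) forces $Z_i=0$ almost surely, contradicting b). Otherwise (10) gives (9).

**Step 2: The sector estimate.** Let $w_2,\dots,w_n\in(0,2]$ be the nonzero eigenvalues of $I-W_0$. Fix $\rho\in(0,\min\{1,\rho_0/2\}]$, and set

$$Q_k(z)=\frac1{n-1}\sum_{j=2}^n\frac{q_k(1-\rho zw_j)}{q_k(1)},\qquad H_k=2\rho\sqrt{2\mathcal E_k}\,\frac{\|\mathbf g_k(1)\|}{|q_k(1)|}.$$

By (7), $|Q_k(z)-1|\le H_k|z|$ for $z\in S$, $|z|\le1$.

For $x\in[1/4,1/2]$, the matrix $W_x=(1-\rho x)I+\rho xW_0$ lies in $\mathcal W_*$. Taking a trace and using (9),

$$Q_k(x)=\frac1{n-1}\sum_i\Big(\frac{[q_k(W_x)]_{ii}}{q_k(1)}-r_i\Big)=O(\sqrt{\epsilon_k}).$$

For large $m$, consider the closed sets

$$\mathcal I_m=\{x\in[1/4,1/2]:|Q_k(x)|\le m\sqrt{\epsilon_k}\text{ for all }k\ge m\}.$$

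They increase to the whole interval, so one of them has measure at least $1/8$. On that set, $|Q_k|\le\epsilon_k^{1/4}\le1/2$ for large $k$. Lemma 5 gives

$$\liminf_{k\to\infty}\frac{\mathcal E_k\|\mathbf g_k(1)\|^2}{q_k(1)^2(\log(1/\epsilon_k))^{2/\nu}}\ge\frac1{C\rho^2}.\tag{11}$$

Here $C$ does not depend on $\rho$, so the left side is infinite.

**Step 3: Conclusion.** By (6) and (9), $\|\mathbf g_k(1)\|^2/q_k(1)^2=O(\epsilon_k)$. This proves (8).

Now let $\mathcal E_k=O(k)$. When $\epsilon_k\le k^{-1/2}$, we have $\log(1/\epsilon_k)\ge\frac12\log k$, and (8) applies. When $\epsilon_k>k^{-1/2}$, the ratio in (2) is at least $\sqrt k/(\log k)^{2/\nu}$. Hence (2) holds. ∎

**Remark 2 (Every weighting pays the penalty).** Inequality (6) holds for all $W\in\mathcal W$. In case a), (11) therefore shows that $R_k(W)\mathcal E_k/(\log(1/\epsilon_k))^{2-4/c}\to\infty$ for each $W$, however well it mixes.

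### D. Expected Convergence Rate

**Lemma 6.** Let $\beta=10+3\nu$. There is $M_0$ such that the following holds whenever $M_0\le M\le M'$ and $(M')^{2\beta}\le T$. Algorithm 1 returns $\mathcal A\mathbf v+\boldsymbol\xi$, where $\mathcal A=\phi(W)^NV^{M+M'}$ and $\boldsymbol\xi$ depends only on fresh noise.

a) Uniformly over $W\in\mathcal W$, we have $\mathcal A\mathbf 1=\mathbf 1$, $\|\mathcal A\|_\infty\le1+CM/M'$ and $\|\boldsymbol\xi\|_*\le C(M')^\beta/\sqrt T$. Every message satisfies $\|\mathbf m\|_*\le C(1+\|\mathbf v\|_*)$.

b) For each $W\in\mathcal W$, we have $\|\mathcal A-\mathbf 1\mathbf r^\top\|_\infty\le C_We^{-a_WM^\nu}$ and $\|\boldsymbol\xi\|_*\le C_WM'/\sqrt T$.

*Proof.* See Appendix D. ∎

**Theorem 2 (Exact threshold).** Let Assumptions 1 and 3 hold, and let $0<\epsilon_k\to0$. A power-limited linear protocol with $R_k(W)=O(\epsilon_k)$ for every $W\in\mathcal W$ exists if and only if (2) holds.

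*Proof.* Necessity is Theorem 1. For sufficiency, run $\mathrm{Avg}(\mathbf v,T)$ in each epoch with the parameters (5). This is a linear protocol, and it is power-limited by Lemma 6a). Since $M^\nu/\log T\to\infty$, Lemma 6b) gives, for large $T$,

$$\|\mathcal A-\mathbf 1\mathbf r^\top\|_\infty\le1/T.\tag{12}$$

It follows that $R_k(W)\le C_W(M')^2/T\le C_W\omega^6(\log T)^{2/\nu}/T=O(\epsilon_k)$. ∎

**Theorem 3 (Optimization).** Let Assumptions 1–3 hold, and let $0<\epsilon_k\to0$.

a) If (2) holds, Algorithm 2 is power-limited on $\mathcal W$. For every $W\in\mathcal W$ and all objectives, its outputs satisfy

$$\max_i\mathbb E(x_{i,k}-x^*)^2=O(\epsilon_k),\qquad \max_i\mathbb E[F(x_{i,k})-F(x^*)]=O(\epsilon_k).$$

b) Suppose that $L/\mu\ge1/r_0$. A linear method with exact scaling that is power-limited on $\mathcal W_*$, and has expected optimality gap $O(\epsilon_k)$ at every agent for every $W\in\mathcal W_*$ and all objectives, exists if and only if (2) holds.

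*Proof.* a) For $T$ above a threshold independent of $W$, we have $\omega\ge2$ and $(1-\eta/2)^{J-1}\ge T^{-2/7}$. We may also assume that every call to Algorithm 1 has at least $\sqrt T$ rounds and that $\omega(M')^\beta\le T^{1/4}$. Lemma 6 then applies to every call. Enlarging the threshold, it gives $\|\mathcal A\|_\infty\le1+C/\omega^2\le1+\eta$.

The iteration is $\mathbf x^j=\mathcal AG(\mathbf x^{j-1})+\omega\boldsymbol\xi^j$. Since $\alpha\kappa_i\in[1/(\omega L),1/L]$, each coordinate of $G$ is $(1-2\eta)$-Lipschitz for every realization of $\kappa_i$. Thus $\mathcal AG$ contracts $\|\cdot\|_*$ by the factor $1-\eta$.

We have $\|G(\mathbf 0)\|_*\le G_0/L$ and $\omega\|\boldsymbol\xi^j\|_*\le C$. Therefore

$$\|\mathbf x^j\|_*\le(1-\eta)\|\mathbf x^{j-1}\|_*+C(1+G_0/L),$$

and so $\|\mathbf x^j\|_*=O(\omega)$ uniformly in $W$. The inputs $G(\mathbf x^{j-1})/\omega$ are bounded in $\|\cdot\|_*$, and Lemma 6a) gives the power limit.

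Now fix $W$, and take $T$ large enough that $\omega\ge1/\min_ir_i$ and (12) holds. Let $\kappa_i^*=1/(nr_i)$. Projection does not increase the error of the estimate of $r_i$. Hence

$$\alpha\|\boldsymbol\kappa-\boldsymbol\kappa^*\|_*\le\frac{\|\bar{\mathbf r}-\mathbf r\|_*}{L\min_ir_i}\le \frac{C_WM'}{\sqrt T}.$$

Since $\sum_ir_i\kappa_i^*\nabla f_i(x^*)=\nabla F(x^*)=0$ and $\mathcal A\mathbf 1=\mathbf 1$, this bound and (12) give

$$\|\mathcal AG(x^*\mathbf 1)-x^*\mathbf 1\|_*\le C_WM'/\sqrt T .$$

Thus $\Delta_j=\|\mathbf x^j-x^*\mathbf 1\|_*$ satisfies

$$\Delta_j\le(1-\eta)\Delta_{j-1}+C_W\omega M'/\sqrt{T_j}.$$

Using $(1-\eta)^J\le T^{-1/2}$ and $(1-\eta)/\sqrt{1-\eta/2}\le1-\eta/2$, we obtain

$$\Delta_J\le\frac{|x^*|}{\sqrt T}+\frac{C_W\omega M'}{\eta^{3/2}\sqrt T}.$$

By (5), $\Delta_J^2\le C_W\omega^{11}(\log T)^{2/\nu}/T=O(\epsilon_k)$. Smoothness gives the bound on the optimality gap.

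b) For sufficiency, omit Step 1 of Algorithm 2 and use $\boldsymbol\kappa^*$. This is a linear method with exact scaling. The proof of a) applies on $\mathcal W_*$ once $\omega\ge1/r_0$.

For necessity, take $W\in\mathcal W_*$, $\|\mathbf v\|_\infty\le1$ and

$$f_i(x)=\tfrac12Lr_i(x-v_i)^2 .$$

These objectives satisfy Assumption 2 and $|\nabla f_i(0)|\le L$. The oracle returns $(L/n)(x-v_i)$, so the method becomes a single linear protocol that does not depend on $W$. Its energy is $O(k)$. Also,

$$F(x)-F(x^*)=\frac L{2n}(x-\mathbf r^\top\mathbf v)^2 .$$

By convexity, the maximum in $R_k(W)$ is attained at one of the finitely many points of $\{-1,1\}^n$. Hence $R_k(W)=O(\epsilon_k)$, and Theorem 1 gives (2). ∎

**Remark 3 (Reversible weights).** If $r_iW_{ij}=r_jW_{ji}$ for all $i,j$, the circulation in Appendix A can be chosen as a sum of 2-cycles. Lemma 1 then holds with any real number $c>2$, and so do Lemmas 2 and 6. On reversible weights, Algorithm 1 therefore achieves $O((\log k)^\varepsilon/k)$ for any $\varepsilon>0$, with power bounded uniformly over those weights. The exponent $2-4/c$ is a cost of nonreversibility.

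**Remark 4 (Scope).** The lower bounds do not cover nonlinear messages such as clipping or coding, agent-dependent gains, or gains tuned to $W$. The bound (2) also needs the power limit to be uniform over $\mathcal W_*$. For R-Xi-row, the results apply separately to the eigenvector loop and to the optimization loop with exact scaling. They do not bound the coupled algorithm with random scaling. The upper bounds are asymptotic, and their constants have not been optimized.

## V. Examples

The table lists the threshold for several graphs. No simulations are reported.

| Graph | $c$ | Threshold |
|---|---|---|
| Any number of directed triangles sharing one agent | $3$ | $(\log k)^{2/3}/k$ |
| Ring of four agents | $4$ | $(\log k)/k$ |
| Ring of ten agents, as in the experiments of [1] | $10$ | $(\log k)^{8/5}/k$ |
| Complete graph on $n\ge3$ agents | $n$ | $(\log k)^{2-4/n}/k$ |

A directed ring and a complete graph on the same agents have the same threshold. Adding links never lowers the exponent, because the protocol must respect its power limit on the larger set of possible weights.

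## VI. Conclusion

The near-$O(k^{-1/3})$ guarantee of R-Xi-row can be improved to any rate above $(\log k)^{2-4/c}/k$ in the sense of (2), with bounded power and only finite noise variance. For linear protocols with common, weight-independent gains and a uniform power limit, this threshold is exact and is itself not attained.

## Appendix A: Proof of Lemmas 1 and 2

*Lemma 1.* Let $(\zeta I-W)\mathbf p=\mathbf p'$ with $\|\mathbf p'\|_\infty\le\delta$. For a nonempty set $U$ of agents, put

$$\Lambda=\max\{1,\max_{j\notin U}|p_j|\},\qquad l_i=\sum_{j\notin U}W_{ij}.$$

For $i\in U$,

$$(\zeta-1+l_i)p_i+\sum_{j\in U}W_{ij}(p_i-p_j)=p_i'+\sum_{j\notin U}W_{ij}p_j.\tag{13}$$

The right side has modulus at most $(\delta+l_i)\Lambda$.

Let $\varpi$ be any stationary distribution of the stochastic matrix $[W_{ij}]_{i,j\in U}+\operatorname{diag}(l_i)$. The flow $\varpi_iW_{ij}$, for distinct $i,j\in U$, is a circulation. It is therefore a nonnegative combination of simple cycles of lengths $m\le c$.

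Along such a cycle, the discrete Fourier transform expresses $\sum_t\bar p_t(p_t-p_{t+1})$ as a nonnegative combination of the numbers $1-e^{2\pi\mathrm ij/m}$. All of these lie in $S$. Hence

$$\operatorname{Re}\Big(e^{\mathrm i\varphi}\sum_{i,j\in U}\varpi_iW_{ij}\bar p_i(p_i-p_j)\Big)\ge0.$$

Multiply (13) by $e^{\mathrm i\varphi}\varpi_i\bar p_i$, sum over $i\in U$ and take real parts. This gives

$$\cos\varphi\sum_{i\in U}\varpi_i(\delta+l_i)|p_i|^2\le\Lambda\sum_{i\in U}\varpi_i(\delta+l_i)|p_i|.$$

Thus some $i\in U$ has $|p_i|\le\Lambda/\cos\varphi$.

Start with all agents in $U$ and remove one such agent at a time. We obtain $\|\mathbf p\|_\infty\le(\cos\varphi)^{-n}$. Applying this to multiples of a null vector proves invertibility, and scaling proves the resolvent bound. Finally, $K$ is the part of the closed unit disc on which $\delta\le0$ for both signs of $\varphi$.

*Lemma 2.* The set $K$ is convex and contains $0$ in its interior, so $\partial(\varrho K)$ encloses the spectrum. On its circular part, the resolvent has norm at most $M$. On its two straight parts, $\delta=\cos(\pi/c)/M$. The resolvent therefore has norm at most $CM$ on the whole contour, and Cauchy's formula gives the first bound.

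Write $\zeta=\varrho(1-w)$ with $1-w\in\partial K$. Then $|w|^2\le2\operatorname{Re}w$ and $\operatorname{Re}w\ge|w|\cos\theta$. It follows that

$$\Big|\frac{1+\zeta}2\Big|^2\le\Big|1-\frac w2\Big|^2+\frac2M\le1-\frac{|w|\cos\theta}2+\frac2M .$$

Thus $|(1+\zeta)/2|^M\le e\cdot e^{-M|w|\cos\theta/4}$. Near $w=0$ the contour consists of two segments, so

$$\int|w|^je^{-M|w|\cos\theta/4}|dw|\le CM^{-1-j},\qquad j=0,1 .$$

Cauchy's formula and $|1-\zeta|\le|w|+1/M$ give the other two bounds. As in the theory of Ritt operators [14], the last bound comes from the corner of the contour. ∎

## Appendix B: Proof of Lemma 3

Let $W_1$ be the average of $I$ and the permutation matrices of all simple cycles. Every edge lies on a cycle, so $W_1\in\mathcal W$. Moreover, $W_1$ is doubly stochastic.

Choose a root agent. Give every other agent $i$ one in-neighbor closer to the root. Put weight $\tau_i$ on that neighbor and $1-\tau_i$ on $i$, with distinct $\tau_i\in(0,1)$. The root puts weight $1$ on itself. After reordering, this matrix is triangular with distinct real eigenvalues. A small perturbation toward $W_1$ gives a matrix $W_0\in\mathcal W$ with real spectrum.

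Let $P$ be the permutation matrix of a longest cycle. Let $W(t)$, $t\in[0,2]$, be the polygonal path from $P$ through $W_1$ to $W_0$. For $t>0$, $W(t)\in\mathcal W$. Its left eigenvector is uniform on the first leg, and is positive and continuous on the closed second leg. Its entries are therefore bounded below by some $r_0>0$. This proves a).

The eigenvalues along a continuous matrix path can be labeled continuously [15, Ch. II, Th. 5.2]. Take the branch $1-w(t)$ that starts at $e^{-2\pi\mathrm i/c}$, so that $\arg w(0)=\theta$. For $t>0$, the eigenvalue $1$ is simple. The set $\{t\in(0,2]:w(t)=0\}$ is therefore both open and closed in $(0,2]$. It omits small $t$, so it is empty.

Hence $\rho_0=\min_t|w(t)|>0$ and $\operatorname{Re}w(t)>0$. Since $w(2)$ is real, $\arg w(t)$ takes every value in $[0,\theta)$ at some $t>0$. For $s\in(0,1]$, the matrix $(1-s)I+sW(t)$ lies in $\mathcal W_*$. It has the eigenvalues $1-sw(t)$ and $1-s\overline{w(t)}$. This proves b). ∎

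## Appendix C: Proof of Lemma 5

At a point of $\mathcal I$, we have $1/2\le|Q-1|\le H/2$, so $H\ge1$. Let

$$\tilde Q(z)=\frac{Q(z)}{2(1+Hz)} .$$

Since $1+H|z|\le\sqrt2\,|1+Hz|$ when $\operatorname{Re}z\ge0$, we have $|\tilde Q|\le1$ on the truncated sector. Also, $|\tilde Q|\le\epsilon$ on $\mathcal I$.

The map $u=z^\nu$ sends the truncated sector onto the right half of the unit disc. It sends $\mathcal I$ onto a closed set $\mathcal I'\subseteq[4^{-\nu},2^{-\nu}]$ of measure at least $1/C$. Consider the Green potential

$$\Psi(u)=\int_{\mathcal I'}\log\left|\frac{(u+t)(1-tu)}{(u-t)(1+tu)}\right|dt .$$

It is continuous on the closed half-disc, harmonic off $\mathcal I'$, and zero on the boundary. It is bounded above by a constant $C_1$ that does not depend on $\mathcal I$. The function

$$\log|\tilde Q(u^{1/\nu})|+C_1^{-1}\log(1/\epsilon)\,\Psi(u)$$

is subharmonic off $\mathcal I'$, and nonpositive on the boundary and on $\mathcal I'$. By the maximum principle, it is nonpositive throughout the half-disc.

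For real $0<u<t\le1/2$, the integrand equals

$$2\operatorname{artanh}(u/t)-2\operatorname{artanh}(ut)\ge2u(1/t-t)\ge3u .$$

At $z_0=1/(8H)$, we therefore have $\Psi(z_0^\nu)\ge z_0^\nu/C$. We also have $|\tilde Q(z_0)|\ge7/18>1/3$. Consequently $\log(1/\epsilon)\,(8H)^{-\nu}\le C\log3$. ∎

## Appendix D: Proof of Lemma 6

**Step 1: The polynomial $\phi$.** Let $\zeta\in K$ with $\operatorname{Im}\zeta>0$. Then $\arg(1-\zeta)^\nu\in[-\pi/2,0)$ and $\arg(3+\zeta)\in(0,\pi/2)$. The product $(3+\zeta)(1-\zeta)^\nu$ thus has positive real part. The same holds by symmetry when $\operatorname{Im}\zeta<0$, and directly for real $\zeta\in K\setminus\{1\}$. Hence $|\Phi|<1$ on $K\setminus\{1\}$.

The function $\Phi$ is bounded on the unit disc, so its Taylor coefficients are bounded. For $|\zeta|\le1/\varrho$,

$$|\Phi(\zeta)-\Phi_D(\zeta)|\le CM\varrho^{-D}\le CM2^{-M}.$$

Moreover, $\Phi(\varrho^{-2})\ge1-4(2/M)^\nu$ and $K/\varrho\subseteq K$. For $M\ge M_0$, it follows that $|\phi|\le1+CM^{-\nu}$ on $\varrho K$. Thus $|\phi^j|\le C$ there for all $j\le N$.

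On $\partial(\varrho K)$ we have $|1-\zeta|\ge\cos(\pi/c)/M$. By the maximum principle, $|h|\le CM$ on $\varrho K$. For $j\le N$, Lemma 2 now gives

$$\|\phi(W)^jV^M\|_\infty\le C,\quad\|\phi(W)^j\|_\infty\le CM,\quad\|h(W)V^M\|_\infty\le CM,\quad\|h(W)\|_\infty\le CM^2.\tag{14}$$

The coefficients of $\phi$ are at most $C$ in modulus. Those of $\chi$ are tail sums of these, so they are at most $CD$.

**Step 2: The noise.** Phase 1 returns $\mathbf p_0=V^M\mathbf v+\boldsymbol\xi_1$. Its error is a sum of $M$ independent zero-mean terms, each of norm at most $C\sqrt{M/T}$. Hence $\|\boldsymbol\xi_1\|_*\le CM/\sqrt T$. Likewise, Phase 4 adds an error $\boldsymbol\xi_4$ with $\|\boldsymbol\xi_4\|_*\le CM'/\sqrt T$. The single product of Phase 3 adds an error $\boldsymbol\xi_3$ with $\|\boldsymbol\xi_3\|_*\le CM/\sqrt T$.

Each product in Phase 2 has error at most $\varsigma=C\sqrt{ND/T}$. Each computed power of $W$ applied to $\mathbf p_j$ thus adds at most $D\varsigma$. Each application of $\phi(W)$ adds at most $CD^2\varsigma$, and each application of $\chi(W)$ adds at most $CD^3\varsigma$. By (14),

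$$\|\mathbf p_j-\phi(W)^j\mathbf p_0\|_*\le CNMD^2\varsigma .$$

Since $\|\chi(W)\|_\infty\le CD^2$, we obtain $\mathbf z=h(W)\mathbf p_0+\boldsymbol\xi_2$ with

$$\|\boldsymbol\xi_2\|_*\le CN^2MD^4\varsigma\le CM^\beta/\sqrt T .$$

Using $I-(I-W)h(W)=\phi(W)^N$, the output is $\mathcal A\mathbf v+\boldsymbol\xi$, where

$$\boldsymbol\xi=V^{M'}\big[\phi(W)^N\boldsymbol\xi_1-(I-W)\boldsymbol\xi_2+\boldsymbol\xi_3\big]+\boldsymbol\xi_4.\tag{15}$$

**Step 3: Uniform bounds.** The noise-free parts of the messages in the four phases are

$$V^l\mathbf v,\qquad W^l\phi(W)^jV^M\mathbf v,\qquad h(W)V^M\mathbf v/M,\qquad V^l\phi(W)^NV^M\mathbf v .$$

By (14), each has norm at most $C\|\mathbf v\|_*$. By (14) and Step 2, their noise parts and $\boldsymbol\xi$ have norm at most $C(M')^\beta/\sqrt T\le C$.

We also have

$$\mathcal A=V^{M+M'}-(I-W)V^{M'}\,h(W)V^M .$$

Thus $\mathcal A\mathbf 1=\mathbf 1$. Lemma 2, applied with $M'$, and (14) give $\|\mathcal A\|_\infty\le1+CM/M'$. This proves a).

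**Step 4: Fixed weights.** Let $W_\perp$ be the restriction of $W$ to $\ker\mathbf r^\top$. Its eigenvalues lie in $K$ and in the open unit disc. By Step 1, $\Phi(W_\perp)$ has spectral radius less than $1$, so it is a strict contraction in some norm.

As $M\to\infty$, $\phi\to\Phi$ locally uniformly in the open disc. Hence $\phi(W_\perp)$ has norm at most $e^{-a_W}$ in that norm for all large $M$. Since $\mathcal A-\mathbf 1\mathbf r^\top=\mathcal A(I-\mathbf 1\mathbf r^\top)$ and $N\ge M^\nu$, the first bound in b) follows.

Finally, $\|(I-W)V^{M'}\|_\infty$ decays geometrically in $M'$. This absorbs the factor $M^\beta$ in the $\boldsymbol\xi_2$ term of (15). By (14) and Step 2, the other terms have norm at most $CM'/\sqrt T$. This proves b). ∎
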